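# A short proof of the nonsmooth maximum principle for flows

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of Sussmann's maximum principle for set-valued flows on finite-dimensional $C^1$ manifolds. As in the original theorem, the flow has a generalized differential quotient along the reference trajectory, the variations are compatible with the reachability relation, and the target has a limiting approximating cone that is not a subspace. The multiplier is a limit of normalized residuals of a quadratic penalty scheme in which minimizers are replaced by Brouwer fixed points. No open mapping theorem, theory of transversal cones, or chain rule for generalized differentials is needed.**

## I. Preliminary definitions

Our subject is Theorem 6.1 of Sussmann [10], which we restate as Theorem 5.1 once the definitions are in place. In [10] it is derived from a set separation theorem, for whose proof the reader is sent to [9]. The established route to such theorems has three stages. One proves a directional open mapping theorem, applies it to an auxiliary map to show that sets with strongly transversal cones cannot be separated, and then passes from the failure of strong transversality to a separating covector. For set-valued differentials, cf. Sussmann [11] and Palladino and Rampazzo [8]. The simplest account we know is that of Motta and Rampazzo [7, §§3–4], which follows this route for single-valued maps differentiable at a point.

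Here these stages are replaced by Lemma 2.2, whose proof rests on a single inequality. Its ingredients are classical. Obtaining multipliers by normalizing penalty residuals is the method of McShane [6]. Brouwer's theorem was used by Halkin [3] to prove a multiplier rule without continuous differentiability. Our fixed point step is the projection proof of the Hartman–Stampacchia lemma (cf. [4] and [5, Ch. I]), a lemma applied to a different multiplier problem in [2]. The compactness argument of Section V is adapted from the proof of [10, Prop. 4.1]. What we add is the observation that the penalty method applies to generalized differential quotients if their matrix is frozen at the point being sought.

**Standard facts.** Beyond elementary analysis, we use only the following.

- **(B)** A continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point (Brouwer).
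- **(P)** The nearest-point projection $\Pi$ onto a nonempty closed convex subset $K$ of a Euclidean space is continuous, and $\langle y-\Pi(y),w-\Pi(y)\rangle\le0$ for all $y$ and all $w\in K$.
- **(T)** A product of compact spaces is compact (Tikhonov).

**Maps and manifolds.** Linear spaces are real and finite-dimensional, and are given inner products when convenient. We write $E^\dagger$ for the dual of $E$, $\top$ for transposition, and $\mathrm{Gr}(F)$ for the graph of a set-valued map $F:X\rightrightarrows Y$. Manifolds are finite-dimensional and of class $C^1$.

Let $0\in K\subseteq E$, and let $A:E\to T_{\bar x}X$ be linear. A map $\varphi$ from a neighborhood of $0$ in $K$ to the manifold $X$ is ***tangent to $A$ on $K$*** if it is continuous, $\varphi(0)=\bar x$, and $\varphi(z)=Az+o(|z|)$ in a chart centered at $\bar x$. By ordinary calculus, the choice of chart is immaterial. In such a chart we have Carathéodory's factorization (cf. [1])

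$$\varphi(z)=\hat A(z)z,\qquad \hat A(z)=A+\frac{(\varphi(z)-Az)\,z^\top}{|z|^2}\quad(z\ne0),\qquad \hat A(0)=A,\tag{1}$$

and $\hat A$ is continuous.

**Approximating cones.** Let $\bar s\in S\subseteq X$. A convex cone $C\subseteq T_{\bar s}X$, with $0\in C$, is a ***Boltyanskii cone*** to $S$ at $\bar s$ if some $S$-valued map is tangent to the identity on $C$. A ***limiting approximating cone*** is the closure $C$ of the union $C_\infty$ of an increasing sequence of Boltyanskii cones. We need two observations about such a $C$.

**(C1)** *If $P$ is the convex hull of $0$ and finitely many points of $C_\infty$, then some $S$-valued map $\omega$ is tangent to the identity on $P$, and $\omega(c)\neq\bar s$ for all small $c\in P\setminus\{0\}$.*

Indeed, $P$ lies in one of the Boltyanskii cones, and $c+o(|c|)\ne0$ for small $c\neq0$.

**(C2)** *If $C$ is not a subspace, there are a vector $e_0$ and a point $c_*\in C_\infty$ such that $\langle e_0,\cdot\rangle\ge0$ on $C$ and $\langle e_0,c_*\rangle>0$.*

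To see this, take $c\in C$ with $-c\notin C$. Let $y$ be the projection of $-c$ onto $C$, and put $e_0=c+y\ne0$. Using (P) with $w\in y+C$ gives $\langle e_0,\cdot\rangle\ge0$ on $C$. Using it with $w=0$ gives $\langle e_0,c\rangle\ge|e_0|^2>0$. Now take $c_*\in C_\infty$ close to $c$.

## II. Generalized differential quotients and multipliers

A set-valued map $G:D\rightrightarrows Y$ between metric spaces is ***Cellina continuously approximable*** (CCA) if, for each compact $D'\subseteq D$, the graph of $G|_{D'}$ is compact and there are continuous maps $G_k:D'\to Y$ whose graphs lie, for large $k$, in any prescribed neighborhood of that graph. It follows that

$$x_k\in D',\quad (x_k,G_k(x_k))\to(x,y)\ \text{ along a subsequence}\quad\Longrightarrow\quad y\in G(x).\tag{2}$$

*Definition 2.1:* Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and $0\in D\subseteq\mathbb R^n$. Let $\Lambda$ be a nonempty compact set of $m\times n$ matrices, with closed $\delta$-neighborhood $\Lambda^\delta$. Then $\Lambda$ is a ***generalized differential quotient*** (GDQ) of $F$ at $(0,0)$ along $D$ if each $\delta>0$ admits a neighborhood $U$ of $0$ and a CCA map $G:U\cap D\rightrightarrows\Lambda^\delta$ with

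$$Lx\in F(x)\qquad\text{for all }x\in U\cap D,\ L\in G(x).$$

For maps between manifolds, $\Lambda\in GDQ(F;\bar x,\bar y;D)$ means that this holds in charts centered at $\bar x$ and $\bar y$. ■

*Lemma 2.2:* Let $F:X\rightrightarrows Y$ be a set-valued map between manifolds, and let $\Lambda\in GDQ(F;\bar x,\bar y;D)$. Let $K$ be a compact convex subset of a Euclidean space $E$, with $0\in K$. Let $\varphi$ and $\psi$, with values in $D$ and $Y$, be tangent on $K$ to linear maps $A:E\to T_{\bar x}X$ and $B:E\to T_{\bar y}Y$. Suppose that $e\in E$ satisfies

1. $\langle e,w\rangle\ge0$ for all $w\in K$, with strict inequality for some $w\in K$;
2. $\langle e,z\rangle=0$ for all sufficiently small $z\in K$ such that $\psi(z)\in F(\varphi(z))$.

Then there are $L\in\Lambda$ and a nonzero $p\in (T_{\bar y}Y)^\dagger$ such that

$$p(Bw-LAw)\ge0\qquad\text{for all }w\in K.\tag{3}$$

*Proof:* Work in the charts of Definition 2.1. Fix $\delta>0$ and the corresponding $U$ and $G$. Replacing $K$ by $rK$, with $0<r\le1$, affects neither the hypotheses nor (3). So we may assume that $\varphi$ and $\psi$ are defined on all of $K$, that Condition 2 holds on all of $K$, and that $\varphi(K)\subseteq U\cap D$.

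Let $G_k:\varphi(K)\to\Lambda^\delta$ be continuous approximations of $G$. Factor $\varphi$ and $\psi$ as in (1), and put

$$M_k(z)=\hat B(z)-G_k(\varphi(z))\hat A(z).$$

Let $\Pi$ be the projection onto $K$. By (B), there is a $z_k\in K$ with

$$z_k=\Pi\big(e-k\,M_k(z_k)^\top M_k(z_k)z_k\big).\tag{4}$$

Write $N_k=M_k(z_k)$ and $p_k=kN_kz_k$. Then (P) says that

$$\langle p_k,N_kw\rangle\ \ge\ \langle e-z_k,\,w-z_k\rangle+k|N_kz_k|^2\qquad\text{for all }w\in K.\tag{5}$$

In particular, for $w=0$,

$$|z_k|^2+k|N_kz_k|^2\le\langle e,z_k\rangle.\tag{6}$$

Pass to a subsequence along which $z_k\to z\in K$ and $G_k(\varphi(z_k))\to L\in\Lambda^\delta$. By (2), $L\in G(\varphi(z))$. The vectors $N_kz_k$ converge to $\psi(z)-L\varphi(z)$, and by (6) they converge to $0$. Hence

$$\psi(z)=L\varphi(z)\in F(\varphi(z)).$$

Condition 2 gives $\langle e,z\rangle=0$, and then (6) gives $z=0$. Consequently $N_k\to B-LA$, and (5) yields

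$$\liminf_k\,\langle p_k,N_kw\rangle\ge\langle e,w\rangle\ge0\qquad\text{for all }w\in K.\tag{7}$$

Taking a $w$ with $\langle e,w\rangle>0$ shows that $\liminf|p_k|>0$. We may therefore divide by $|p_k|$, and (7) shows that any cluster point $p$ of $p_k/|p_k|$ satisfies (3).

Thus, for every $\delta>0$, (3) holds on the original $K$ with some unit $p$ and some $L\in\Lambda^\delta$. A cluster point of these pairs as $\delta\to0$ satisfies (3) with $|p|=1$ and $L\in\Lambda$. ■

To see where (4) comes from, suppose that $M_k$ is a constant matrix $M$. Then (4) characterizes the minimizer over $K$ of $|z-e|^2+k|Mz|^2$. In general, $z_k$ minimizes this function with $M$ frozen at the value $M_k(z_k)$, so $M_k$ is never differentiated.

The separation theorem [10, Thm. 2.6] follows at once. We record it, although it is not needed below.

*Corollary 2.3:* Let $\Lambda\in GDQ(F;\bar x,\bar y;D)$, and suppose that $F(D)\cap S=\{\bar y\}$. Let $C'$ and $C$ be limiting approximating cones to $D$ at $\bar x$ and to $S$ at $\bar y$, where $C$ is not a subspace. Then there are $L\in\Lambda$ and a covector $p\ne0$ such that $p\ge0$ on $C$ and $pL\le0$ on $C'$.

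*Proof:* The pairs $(p,L)$ with $|p|=1$ and $L\in\Lambda$ form a compact set. By density and the finite intersection property, it suffices to obtain the inequalities on given finite subsets of $C'_\infty$ and $C_\infty$. Take $e_0,c_*$ from (C2), add $c_*$ to the second subset, and let $P',\omega'$ and $P,\omega$ be as in (C1). Apply Lemma 2.2 with $K=P'\times P$, $\varphi(c',c)=\omega'(c')$, $\psi(c',c)=\omega(c)$ and $e=(0,e_0)$. Condition 2 holds because a coincidence forces $\omega(c)=\bar y$, hence $c=0$ if $c$ is small. We obtain $p(c-Lc')\ge0$ on $P'\times P$, as required. ■

## III. Flows and their GDQs

The notions in this section and the next are those of [10]. Let $\mathbf T\subseteq\mathbb R$ be nonempty, and let $X_t$ be a manifold for each $t\in\mathbf T$. All times below belong to $\mathbf T$.

A ***flow*** $f$ consists of maps $f_{t,s}:X_s\rightrightarrows X_t$, for $s\le t$, such that $f_{t,t}$ is the identity and $f_{t,s}\circ f_{s,r}=f_{t,r}$ for $r\le s\le t$. A ***trajectory*** is a family of points $\xi(t)\in X_t$ with $\xi(t)\in f_{t,s}(\xi(s))$ for $s\le t$. We put $H_t=T_{\xi(t)}X_t$.

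A ***GDQ of $f$ along $\xi$*** is a family $g$ of sets $g_{t,s}\in GDQ(f_{t,s};\xi(s),\xi(t);X_s)$ such that

$$g_{t,t}=\{\mathrm{id}\},\qquad g_{t,r}=\{L'L:\ L'\in g_{t,s},\ L\in g_{s,r}\}\quad(r\le s\le t).\tag{8}$$

A ***compatible selection*** of $g$ is a family of maps $\ell_{t,s}\in g_{t,s}$ with $\ell_{t,s}\ell_{s,r}=\ell_{t,r}$ for $r\le s\le t$.

## IV. Variations

Fix $f,\xi,g$ as above, times $a\le b$, and a map $R:X_a\rightrightarrows X_b$, the reachability relation. A ***parameter set*** is a convex set $Q$ that contains $0$ and has nonempty interior in a linear space $\mathcal A_Q$.

**Variations of the endpoint map.** A ***variation of $f_{b,a}$ in $R$*** is a map $v:Q(v)\times X_a\rightrightarrows X_b$, where $Q(v)$ is a compact parameter set, such that $v(0,x)=f_{b,a}(x)$ and $v(q,x)\subseteq R(x)$ for all $q,x$. We extend $v$ by empty values to $\mathcal A_{Q(v)}\times X_a$.

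**Infinitesimal variations.** An ***infinitesimal variation*** of $g$ is a triple $V=([\alpha_V,\beta_V],Q_V,\gamma_V)$. Here $\alpha_V\le\beta_V$ are times, $Q_V$ is a parameter set, and $\gamma_V$ is a nonempty compact set of linear maps $\mathcal A_{Q_V}\times H_{\alpha_V}\to H_{\beta_V}$ such that $\{\mu(0,\cdot):\mu\in\gamma_V\}=g_{\beta_V,\alpha_V}$.

Let $V_j=([\alpha_j,\beta_j],Q_j,\gamma_j)$, for $j=1,\dots,m$, be infinitesimal variations with intervals in $[a,b]$. Put $\alpha=\min\alpha_j$ and $\beta=\max\beta_j$. Their ***combination, expanded to $[a,b]$***, is the triple $([a,b],Q,\gamma)$, where $Q=Q_1\times\dots\times Q_m$ and $\gamma$ consists of all maps

$$L(q,h)=L_+\Big(\ell'_{\beta,\alpha}L_-h+\sum_{j=1}^m\ell'_{\beta,\beta_j}\,\mu_j(q_j,0)\Big).\tag{9}$$

In this formula $L_-\in g_{\alpha,a}$, $L_+\in g_{b,\beta}$, $\ell'$ is a compatible selection of $g$, and $\mu_j\in\gamma_j$ satisfies $\mu_j(0,\cdot)=\ell'_{\beta_j,\alpha_j}$.

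**Compatibility.** Let $\mathcal V$ be a set of infinitesimal variations with intervals in $[a,b]$. It is ***compatible with $f$ and $R$ over $[a,b]$*** if each nonempty finite subset can be ordered so that its expanded combination $([a,b],Q,\gamma)$ satisfies

$$\gamma\in GDQ\big(v;(0,\xi(a)),\xi(b);Q(v)\times X_a\big)\tag{10}$$

for some variation $v$ of $f_{b,a}$ in $R$.

Two conventions are implicit in [10].

- The parameters of $v$ are those of the combination. We require only that $Q$ lie in the closed cone generated by $Q(v)$, which includes the case $Q(v)=Q$.
- The empty combination is not defined there. For $\mathcal V=\emptyset$ we take compatibility to mean $\mathrm{Gr}(f_{b,a})\subseteq\mathrm{Gr}(R)$, an inclusion that is automatic when $\mathcal V\neq\emptyset$. Without it nothing would relate $R$ to $f$. With it, (10) holds for $Q(v)=\{0\}$, $v=f_{b,a}$ and $\gamma=g_{b,a}$.

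## V. The maximum principle

The following is [10, Thm. 6.1]. We assume separation only near the reference endpoints, since the proof uses no more.

*Theorem 5.1:* Let $f$ be a flow on $C^1$ manifolds $X_t$, $t\in\mathbf T$, let $\xi$ be a trajectory, and let $g$ be a GDQ of $f$ along $\xi$. Let $a\le b$ be times, let $R:X_a\rightrightarrows X_b$, and let $\mathcal V$ be a set of infinitesimal variations of $g$ compatible with $f$ and $R$ over $[a,b]$. Let $S\subseteq X_a\times X_b$ contain $\bar s=(\xi(a),\xi(b))$, and let $C$ be a limiting approximating cone to $S$ at $\bar s$ that is not a linear subspace. Suppose that some neighborhood of $\bar s$ contains no point of $\mathrm{Gr}(R)\cap S$ other than $\bar s$.

Then there are a compatible selection $\ell$ of $g$, maps $\lambda_V\in\gamma_V$ for $V\in\mathcal V$, and a nonzero $\bar\pi\in H_b^\dagger$ such that, with $\pi(t)=\bar\pi\ell_{b,t}$ for $t\le b$:

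(a) $\pi(b)\tilde h-\pi(a)h\ge0$ for all $(h,\tilde h)\in C$;

(b) for each $V\in\mathcal V$, we have $\lambda_V(0,\cdot)=\ell_{\beta_V,\alpha_V}$, and $\pi(\beta_V)\lambda_V(q,0)\le0$ for all $q\in Q_V$.

*Proof:* **Reduction to finitely many conditions.** We look for $(\bar\pi,\ell,\lambda)$ in the space

$$\{\bar\pi\in H_b^\dagger:|\bar\pi|=1\}\times\prod_{s\le t}g_{t,s}\times\prod_{V\in\mathcal V}\gamma_V,$$

which is compact by (T). By continuity, (a) need only be checked on $C_\infty$. Each of the following defines a closed subset: the identity $\ell_{t,s}\ell_{s,r}=\ell_{t,r}$ for one triple of times, (a) for one point of $C_\infty$, and (b) for one $V$.

It therefore suffices to satisfy these conditions for the triples from a finite set $\mathbf T_0\subseteq\mathbf T$, for finitely many points $c_1,\dots,c_n\in C_\infty$, and for distinct $V_1,\dots,V_m\in\mathcal V$. We may assume that $m\ge1$ unless $\mathcal V=\emptyset$, and that $\mathbf T_0$ contains $a$, $b$ and all the endpoints $\alpha_j,\beta_j$.

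**The multiplier.** Order the $V_j$ and choose $v$ so that (10) holds. Take $e_0$ and $c_*$ from (C2). Let $P$ be the convex hull of $0,c_*,c_1,\dots,c_n$, and let $\omega=(\omega_a,\omega_b)$ be the map given by (C1). Set

$$K=Q(v)\times P,\qquad \varphi(q,c)=(q,\omega_a(c)),\qquad\psi(q,c)=\omega_b(c),\qquad e=(0,e_0).$$

Writing $c=(h,\tilde h)$, we see that $\varphi$ and $\psi$ are tangent on $K$ to $A(q,c)=(q,h)$ and $B(q,c)=\tilde h$.

Condition 1 of Lemma 2.2 holds by (C2). If $\psi(q,c)\in v(\varphi(q,c))$, then $\omega(c)\in\mathrm{Gr}(R)\cap S$. For small $c$ this forces $\omega(c)=\bar s$, hence $c=0$, so Condition 2 holds as well. The lemma, with $F=v$ and $\Lambda=\gamma$, gives a unit covector $\bar\pi$ and an $L\in\gamma$ such that

$$\bar\pi\big(\tilde h-L(q,h)\big)\ge0\qquad\text{for all }q\in Q(v),\ (h,\tilde h)\in P.\tag{11}$$

**The selection.** Write $L$ in the form (9). (If $m=0$, take $\alpha=\beta=a$ and $L_+=L$, with $L_-$ and $\ell'_{a,a}$ the identity.) For consecutive times $s<t$ of $\mathbf T_0$, choose $\ell_{t,s}\in g_{t,s}$ as follows.

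- In $[\alpha,\beta]$, take $\ell_{t,s}=\ell'_{t,s}$.
- In $[a,\alpha]$ and in $[\beta,b]$, take factors whose composites are $L_-$ and $L_+$, respectively. These exist by (8).
- Elsewhere, choose arbitrarily.

Define $\ell_{t,s}$ for the other pairs $s\le t$ in $\mathbf T_0$ by composition, with $\ell_{t,t}=\mathrm{id}$. These maps belong to $g_{t,s}$ by (8), obey the composition law on $\mathbf T_0$, and agree with $\ell'$ on $\mathbf T_0\cap[\alpha,\beta]$. Put $\lambda_{V_j}=\mu_j$, and choose all remaining coordinates of $\ell$ and $\lambda$ arbitrarily. Then $\lambda_{V_j}(0,\cdot)=\ell_{\beta_j,\alpha_j}$, and (9) becomes

$$L(q,h)=\ell_{b,a}h+\sum_{j=1}^m\ell_{b,\beta_j}\lambda_{V_j}(q_j,0).$$

Setting $q=0$ in (11) gives (a) at $c_1,\dots,c_n$. Setting $(h,\tilde h)=0$ gives $\bar\pi L(q,0)\le0$ on $Q(v)$, hence on the closed cone it generates, and so on $Q_1\times\dots\times Q_m$. Taking all components of $q$ but the $j$th equal to $0$ gives (b) for $V_j$. All the chosen conditions are satisfied, and the proof is complete. ■

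## VI. Concluding remarks

A tool of the strength of (B) cannot be avoided, because Theorem 5.1 directly implies that the closed unit ball of $\mathbb R^n$ does not retract onto its boundary. Suppose that $\rho$ were such a retraction, extended by the identity outside the ball. Put $F(x,\tau)=\tau^2\rho(x/\tau^2)$ for $\tau\ne0$, and $F(x,0)=x$. Then $|F(x,\tau)-x|\le2\tau^2$, and $F$ is continuous and vanishes only at the origin. By (1), the single linear map $(x,\tau)\mapsto x$ forms a GDQ of $F$ there. Apply the theorem with $\mathbf T=\{0,1\}$, $R=f_{1,0}=F$, $\xi=0$, $\mathcal V=\emptyset$ and $S=C=\{((x,\tau),0):\tau\ge0\}$. It gives $\bar\pi\ne0$ with $\bar\pi x\le0$ for all $x$, which is impossible.

The proof of Lemma 2.2 uses the exact inclusion $Lx\in F(x)$ of Definition 2.1. The approximate GDQs of [11] and the quasi differential quotients of [8] allow an additive error in this inclusion. They do not occur in the theorem of [10], and we make no claim about them.
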